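# On extreme spatial regression quantiles and the reversal of their direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without covariates, the spatial quantile of order $\alpha$ in direction $u$ diverges in direction $u$ as $\alpha\to1$, apart from degenerate cases. We study this limit in linear regression with a $d$-variate response, $d\ge2$, and integrable covariates. At interior points of the design region, the same conclusion holds outside one explicit degenerate case, with no moment condition on the response. Under finite second moments and a uniqueness condition, the rescaled quantile converges to a least-squares fit of mean and scale that ignores the component of the response along $u$. For sample quantiles, this requires no relation between $\alpha$ and the sample size.

At the boundary of the design region, the quantile may instead diverge in direction $-u$. Consider bounded designs, and responses with bounded conditional third moments and conditional variances bounded away from zero. We prove that this reversal is possible if and only if the distance from the covariates to some supporting hyperplane has a finite inverse second moment. For uniform designs, this means at least three covariates on a cube and at least four on a ball. When the reversal occurs at a corner, its size is given by an extreme quantile of the covariates. Finally, for Gaussian covariates and a response with finite third moments, any correlation between the covariates and the squared residual orthogonal to $u$ makes the population slope diverge, at an explicit rate that does not depend on the strength of that correlation.

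## 1 Introduction

Regression quantiles [11] have no canonical extension to vector-valued responses. A standard proposal, studied by Chakraborty [3], rests on the *spatial* or *geometric* quantiles of Chaudhuri [4]; see [5] for a nonparametric version. Let $Y$ be a response in $\mathbb R^d$, $d\ge2$, let $W$ be a vector of $k\ge0$ covariates, and put $X=(1,W')'\in\mathbb R^p$, with $p=k+1$. We assume throughout that ${\rm E}\|X\|<\infty$ and that $X$ is not concentrated on a proper linear subspace of $\mathbb R^p$.

**Definition 1.** Let $P$ be the distribution of $(X,Y)$, let $\alpha\in[0,1)$, and let $u$ be a unit vector of $\mathbb R^d$. A *spatial regression quantile of order $\alpha$ in direction $u$* for $P$ is a map $x\mapsto Bx$, where the $d\times p$ matrix $B$ minimizes
$$
O^P_{\alpha,u}(B):=\int\{\|y-Bx\|-\|y\|-\alpha u'Bx\}\,dP(x,y).
$$

This objective function is convex and Lipschitz. For $D\ne0$, we have $O^P_{\alpha,u}(tD)/t\to{\rm E}[\|DX\|-\alpha u'DX]>0$ as $t\to\infty$, so a minimizer exists. It need not be unique, and our results hold for every choice. We do not assume that the conditional quantiles of $Y$ are linear in $X$.

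For $k=0$, Definition 1 gives the usual spatial quantiles, whose behavior as $\alpha\to1$ is well understood. Girard and Stupfler [8] showed, for non-atomic distributions not concentrated on a line, that they diverge in direction $u$. When the covariance matrix $\Sigma$ exists, they also showed that the squared norm is equivalent to $({\rm tr}\,\Sigma-u'\Sigma u)/\{2(1-\alpha)\}$. Heavy tails are treated in [7], and consequences for quantile contours are discussed in [9]. Paindaveine and Virta [12] proved divergence in direction $u$ under weak conditions that cover empirical measures. Singha, Kratz and Vadlamani let $\alpha$ depend on the sample size [14] and gave moment-free bounds [15].

For a scalar response, extreme regression quantiles have their own theory, in which the conditional tail of the response plays the main role [6, 13]. We know of no corresponding theory for Definition 1, although regression is one of the main reasons for using spatial quantiles. The location results cannot be applied separately at each covariate value, because all fitted values share one coefficient matrix.

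The purpose of this paper is to find out what extreme spatial regression quantiles measure, and whether $u$ remains the direction in which they lie. Under finite second moments, they measure the dispersion of the response orthogonally to $u$, through a linear scale function that must be nonnegative on the design region. When this constraint binds, the quantile can diverge in direction $-u$ within the support of the covariates. We characterize the bounded designs that allow this, and we compute the size of the effect at corners and for Gaussian covariates. Section 2 presents and discusses the results, and Section 3 contains the proofs.

## 2 Results

The *design region* $\mathcal X$ is the closed convex hull of the support of $X$. Its interior and boundary are taken in the hyperplane $\{x_1=1\}$. Let
$$
K:=\{b\in\mathbb R^p: b'x\ge0\text{ for all }x\in\mathcal X\},\qquad e_1:=(1,0,\dots,0)',\qquad \Pi_u:=I_d-uu'.
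$$
We say that a sequence $(q_n)$ *escapes in direction $v$* if $\|q_n\|\to\infty$ and $q_n/\|q_n\|\to v$.

Throughout, $\alpha_n\to1$ in $[0,1)$, the unit vectors $u_n$ converge to $u$, and $Q_n(x)=B_nx$ is a spatial regression quantile of order $\alpha_n$ in direction $u_n$ for $P_n$. We consider two cases.

- In the *fixed case*, $P_n=P$ for all $n$. Here $P$ may be the empirical measure of a given data set.
- In the *sampling case*, $P_n$ is the empirical measure of the first $n$ terms of an i.i.d. sequence from $P$. Statements then hold almost surely, unless another mode of convergence is named.

The first result needs no moment of $Y$.

**Theorem 1.** *(i) Assume that no matrix $B$ satisfies $P[BX-Y\in\{tu:t\ge0\}]=1$. Then, in both cases, $Q_n(x)$ escapes in direction $u$, uniformly on compact subsets of the interior of $\mathcal X$.*

*(ii) If such a matrix exists, then $(B_n)$ is bounded in the fixed case with $u_n=u$.*

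For $k=0$, the only distributions excluded are those carried by a halfline with direction $-u$. This turns the sufficient condition of [12] into a necessary and sufficient one.

To describe the divergence, put
$$
\varepsilon_n:=1-\alpha_n,\qquad h_n:=\sqrt{2\varepsilon_n},\qquad b_n:=h_nB_n'u_n,\qquad C_n:=\Pi_{u_n}B_n,
$$
so that
$$
Q_n(x)=\frac{b_n'x}{h_n}\,u_n+C_nx. \tag{1}
$$
For $s\in\mathbb R$ and $r\in\mathbb R^d$, let $f_0(s,r):=s+\|r\|^2/s$ if $s>0$, let $f_0(0,0):=0$, and let $f_0:=\infty$ otherwise. Define
$$
F_u(b,C):={\rm E}\big[f_0(b'X,\,CX-\Pi_uY)\big],\qquad b\in\mathbb R^p,\ C\in\mathbb R^{d\times p}.
$$
A finite value of $F_u(b,C)$ requires $b\in K$.

**Theorem 2.** *Assume that ${\rm E}\|X\|^2+{\rm E}\|Y\|^2<\infty$.*

*(i) The function $F_u$ attains its minimum. In both cases, $(b_n,C_n)$ is bounded and all its accumulation points minimize $F_u$. If the minimizer $(\sigma,\Gamma)$ is unique, then, for every $x$,*
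$$
\sqrt{2(1-\alpha_n)}\,Q_n(x)\to(\sigma'x)\,u\qquad\text{and}\qquad \Pi_{u_n}Q_n(x)\to\Gamma x .
$$

*(ii) The minimizer is unique, with $\sigma\neq0$, unless $(c'X)\,\Pi_uY=q(X)$ almost surely for some $c\ne0$ and some polynomial map $q$ of degree at most two.*

The criterion $F_u$ is a multivariate form of the mean-variance regression criterion of Spady and Stouli [16], which extends Huber's concomitant scale estimation [10]. It fits the mean of $\Pi_uY$ by $\Gamma x$, with weights $1/\sigma'x$, and fits the residual standard deviation by $\sigma'x$. It does not involve $u'Y$. To first order, therefore, the extreme quantile in direction $u$ says nothing about the response in that direction.

For $k=0$, we have $\sigma^2={\rm tr}\,\Sigma-u'\Sigma u$, and we recover the formula of [8]. The sample version of that formula was obtained in [14] under a density assumption and the condition $n(1-\alpha_n)^3\to\infty$. Theorem 2 needs neither.

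The scale function $\sigma'x$ in Theorem 2(ii) is positive in the interior of $\mathcal X$, but it may vanish on the boundary. Both theorems then leave the behavior at the contact points open. We study it under the following assumption.

**Assumption (A).** The vector $X$ is bounded, and there are constants $c_0,c_1>0$ such that, almost surely, ${\rm E}[\|Y\|^3\mid X]\le c_1$ and ${\rm tr\,Var}[\Pi_uY\mid X]\ge c_0$.

Under (A), the minimizer $(\sigma,\Gamma)$ is unique by Theorem 2(ii). Put
$$
S:=\sigma'X,\qquad R:=\|\Pi_uY-\Gamma X\|,\qquad \lambda:=1-{\rm E}[R^2/S^2].
$$

**Theorem 3.** *Under (A), we have $S>0$ almost surely, ${\rm E}[S^{-2}]<\infty$, and $\lambda\in[0,1)$.*

*(i) If $\sigma'x>0$ on $\mathcal X$, then $\lambda=0$ and, in both cases, $Q_n(x)$ escapes in direction $u$ uniformly on $\mathcal X$.*

*(ii) If $\lambda>0$, then, in the fixed case with $u_n=u$, there are points $x_n$ in the support of $X$, with $\sigma'x_n\to0$, such that $Q_n(x_n)$ escapes in direction $-u$.*

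In case (ii), the extreme quantile crosses the median fit by an arbitrarily large amount, on sets of covariate values with positive probability. We make no claim about the critical case, in which $\sigma'x$ vanishes on the boundary but $\lambda=0$.

Our main result identifies the designs for which this *reversal* can occur. Call $b\ne0$ a *supporting vector* if $\min_{x\in\mathcal X}b'x=0$. Then $b'X$ is proportional to the distance from $W$ to a supporting hyperplane. We use the convention $1/0=\infty$.

**Theorem 4.** *Let $X$ be bounded.*

*(i) Assume that ${\rm E}[(b'X)^{-2}]=\infty$ for every supporting vector $b$. Then, for every response satisfying (A) and in both cases, $Q_n(x)$ escapes in direction $u$ uniformly on $\mathcal X$.*

*(ii) Assume that ${\rm E}[(b'X)^{-2}]<\infty$ for some supporting vector $b$. Let $N$ be standard normal in $\mathbb R^d$ and independent of $X$. Then there is $\theta\in\mathbb R^p$ such that the response $Y=e^{\theta'X}N$ satisfies (A), with $\sigma=b$ and $\lambda>0$, for every $u$. The reversal of Theorem 3(ii) thus occurs for every $u$.*

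If $W$ is uniform on a cube, reversal is therefore possible if and only if $k\ge3$. If $W$ is uniform on a ball, a cap of height $s$ has probability of order $s^{(k+1)/2}$, so reversal is possible if and only if $k\ge4$. Similar integrability thresholds govern the appearance of singular solutions in maximum entropy problems [1].

With transformed covariates, the boundary of $\mathcal X$ need not correspond to the edge of the data. Let $X$ list the monomials of degree at most two in a vector $Z$ that is uniform on the unit ball of $\mathbb R^m$. Then $b'X=\|Z\|^2$ defines a supporting vector, and ${\rm E}\|Z\|^{-4}<\infty$ for $m\ge5$. A quadratic fit in five variables can thus be reversed at points that converge to the center of the design.

The next result gives the size of the reversal at a corner, for populations and for samples. Its geometric condition holds whenever $\mathcal X$ is a polytope on which $\sigma'x$ vanishes only at one vertex.

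**Theorem 5.** *Assume (A) and $\lambda>0$. Assume that, for some $x_*\in\mathcal X$ and $c>0$, we have $\sigma'x_*=0$ and $\sigma'x\ge c\|x-x_*\|$ on $\mathcal X$. Put $\delta_n:=-\sqrt{2(1-\alpha_n)}\,u_n'Q_n(x_*)$.*

*(i) In both cases, $Q_n(x_*)$ escapes in direction $-u$ and, for every $\eta\in(0,1)$,*
$$
\limsup_{n\to\infty}\frac{P_n[S\le(1-\eta)\delta_n]}{1-\alpha_n}\le\frac\lambda2\le\liminf_{n\to\infty}\frac{P_n[S\le(1+\eta)\delta_n]}{1-\alpha_n}. \tag{2}
$$

*Assume further that $P[S\le s]\sim\nu s^\kappa$ as $s\downarrow0$, with $\nu>0$. Then $\kappa>2$, and the following hold.*

*(ii) In the fixed case,*
$$
(1-\alpha_n)^{\frac12-\frac1\kappa}\,Q_n(x_*)\to-\frac1{\sqrt2}\Big(\frac{\lambda}{2\nu}\Big)^{1/\kappa}u .
$$
*The same holds in probability in the sampling case if $n(1-\alpha_n)\to\infty$.*

*(iii) In the sampling case, suppose that $\lambda n(1-\alpha_n)/2\to\tau\in[0,\infty)\setminus\{1,2,\dots\}$. Then $\nu n\delta_n^\kappa$ converges in distribution to the Gamma law with shape $\lfloor\tau\rfloor+1$ and unit scale.*

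By (2), $\delta_n$ is approximately the quantile of order $\lambda(1-\alpha_n)/2$ of $\sigma'X$. Extreme order statistics thus enter as they do for a scalar response [6], but here they are order statistics of the covariates.

As an example, let $W$ be uniform on $[-1,1]^k$, with $k\ge3$. Put $Z:=W_1+\dots+W_k$ and $Y:=e^{\vartheta Z}N$, with $\vartheta\ge0$ and $N$ as in Theorem 4. The function
$$
\chi(\vartheta):={\rm E}\big[Ze^{2\vartheta Z}/(k+Z)^2\big]
$$
has a unique zero $\vartheta_k>0$. For $\vartheta<\vartheta_k$, Theorem 3(i) applies. For $\vartheta>\vartheta_k$, Theorem 5 applies at the vertex $(-1,\dots,-1)$, with $\kappa=k$. These claims are checked after the proof of Theorem 5. With three covariates and $\vartheta>\vartheta_3$, the population quantile at that vertex is equivalent to a negative multiple of $(1-\alpha)^{-1/6}u$, whereas the true conditional quantile is a positive multiple of $u$. The reversal comes from the linear approximation: the conditional mean and median are linear here, but the other conditional quantiles are not.

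In this example, the heteroscedasticity has to exceed a threshold. For Gaussian covariates, an arbitrarily small amount can dominate the fit, even when $k=1$.

**Theorem 6.** *Let $W$ be standard normal in $\mathbb R^k$, $k\ge1$, and let ${\rm E}\|Y\|^3<\infty$. Let $\Gamma X$ be the least-squares projection of $\Pi_uY$ on $X$, and put $R:=\|\Pi_uY-\Gamma X\|$, $\sigma_0^2:={\rm E}[R^2]$ and $\xi:={\rm E}[R^2W]$. Assume that $\xi\ne0$. Then, in the fixed case, the slope vector $\beta_n\in\mathbb R^k$ of $x\mapsto u_n'Q_n(x)$ satisfies*
$$
2\sqrt{(1-\alpha_n)\log\frac1{1-\alpha_n}}\ \beta_n\to\sigma_0\,\frac{\xi}{\|\xi\|}.
$$

The vector $\xi$ is the covariance on which the Breusch–Pagan test [2] is based, and only its direction enters the limit. In a linear model with errors independent of the covariates, the regression slope is a quantile slope at every order. Theorem 6 shows that an arbitrarily small departure from that model can make the extreme slope diverge.

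## 3 Proofs

The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line. In the sampling case, they may depend on the realization.

**Proof of Theorem 1.** Write $O_n:=O^{P_n}_{\alpha_n,u_n}$, and let $O:=O^P_{1,u}$ be given by the formula in Definition 1 with $\alpha=1$. The functions $O_n$ have bounded Lipschitz constants and converge to $O$ on a countable dense set. Hence they converge locally uniformly.

Suppose that, along a subsequence, $\|B_n\|\to\infty$ and $B_n/\|B_n\|\to D$. Since $O_n(B_n)\le O_n(0)=0$, convexity gives $O_n(tB_n/\|B_n\|)\le0$ for $0<t\le\|B_n\|$. Thus $O(tD)\le0$ for all $t>0$. Dividing by $t$ and letting $t\to\infty$ yields ${\rm E}[\|DX\|-u'DX]\le0$. So $DX$ is almost surely a nonnegative multiple of $u$, which means that
$$
D=ub'\quad\text{for some }b\in K\setminus\{0\}. \tag{3}
$$
Any such $b$ satisfies $b'x>0$ in the interior of $\mathcal X$, and $b'{\rm E}[X]>0$.

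(i) As in [8, 12], we use the fact that $O$ has no minimizer. Indeed, $\|w+u\|-1\le\|w\|$, with equality only if $w$ is a nonnegative multiple of $u$. Taking $w=BX-Y$ gives $O(B+ue_1')<O(B)$ for every $B$. An accumulation point of $(B_n)$ would minimize $O$, so $\|B_n\|\to\infty$. By (3), every subsequence has a further subsequence along which $Q_n(x)/\|B_n\|\to(b'x)u$ locally uniformly, with $b\in K\setminus\{0\}$. This proves (i).

(ii) Let $B_0$ be such a matrix. For every $B$,
$$
O(B)-O(B_0)={\rm E}[\|BX-Y\|-u'(BX-Y)]\ge0 .
$$
Since $O_n(B)=O(B)+\varepsilon_nu'B\,{\rm E}[X]$, it follows that $u'B_n{\rm E}[X]\le u'B_0{\rm E}[X]$. If $(B_n)$ were unbounded, the vector $b$ in (3) would satisfy $b'{\rm E}[X]\le0$, a contradiction. $\square$

We need two lemmas for Theorem 2. The first lets us treat the fixed and sampling cases together.

**Lemma 1.** *Fix a $P$-integrable function $G$, a measurable function $\phi$, and increasing measurable sets $A_m$ with $P[\cup_mA_m]=1$. Let $\phi_n$ be measurable functions, possibly depending on the sample. Assume that $|\phi_n|\le cG$ on $\cup_mA_m$ for large $n$, and that $\phi_n\to\phi$ uniformly on each $A_m$. Then $\int\phi_n\,dP_n\to\int\phi\,dP$.*

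**Proof of Lemma 1.** We have
$$
\int|\phi_n-\phi|\,dP_n\le\sup_{A_m}|\phi_n-\phi|+2c\int_{A_m^c}G\,dP_n .
$$
Let $n\to\infty$ and then $m\to\infty$. In the sampling case, use the strong law for $\phi$ and for the countably many functions $G\,\mathbb I[A_m^c]$. $\square$

For $h\in(0,\sqrt2]$, define
$$
g_h(s,r):=\frac{2}{h^2}\Big(\sqrt{s^2+h^2\|r\|^2}-s\Big),\qquad f_h(s,r):=s+g_h(s,r),
$$
and put
$$
F_n(b,C):=\int f_{h_n}(b'x-h_nu_n'y,\ Cx-\Pi_{u_n}y)\,dP_n(x,y).
$$

**Lemma 2.** *(i) Each $f_h$ is Lipschitz, and $f_1(s,r)\ge(s^2+\|r\|^2)^{1/2}$. As $h\downarrow0$, $f_h$ increases to $f_0$, uniformly on compact subsets of $\{s>0\}$.*

*(ii) With $s_\pm:=\max(\pm s,0)$ and $0/0:=0$,*
$$
\frac{\|r\|^2}{s_++h\|r\|}\le g_h(s,r)\le\frac{4s_-}{h^2}+\frac{2\|r\|}{h}.
$$

*(iii) If ${\rm E}\|Y\|<\infty$, then $(b_n,C_n)$ minimizes $F_n$ over $\mathbb R^p\times\mathbb R^{d\times p}$.*

**Proof of Lemma 2.** We have $g_h(s,0)=4s_-/h^2$ and, for $r\ne0$,
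$$
g_h(s,r)=\frac{2\|r\|^2}{\sqrt{s^2+h^2\|r\|^2}+s}.
$$
These formulas, the definition of $g_h$, and the inequality $\sqrt{s^2+h^2\|r\|^2}\le|s|+h\|r\|$ give (i) and (ii).

For (iii), note that, with $h^2=2(1-\alpha)$,
$$
\frac2h\,(\|w\|-\alpha u'w)=f_h(hu'w,\Pi_uw).
$$
Take $w=Bx-y$ and integrate. Then $F_n(h_nB'u_n,\Pi_{u_n}B)$ equals $(2/h_n)O_n(B)$ up to an additive constant. So $(b_n,C_n)$ minimizes $F_n$ subject to $u_n'C=0$. This constraint can be dropped, because replacing $C$ by $\Pi_{u_n}C$ does not increase $\|Cx-\Pi_{u_n}y\|$. $\square$

**Proof of Theorem 2.** (i) We first show that
$$
\limsup_{n\to\infty}F_n(b_n,C_n)\le\inf F_u<\infty . \tag{4}
$$
The infimum is finite because $F_u(e_1,0)<\infty$. Also $F_u(b+\eta e_1,C)\le F_u(b,C)+\eta$ for $\eta>0$. Hence there is a minimizing sequence of pairs $(b,C)$, each satisfying $b'x\ge\eta$ on $\mathcal X$ for some $\eta>0$.

Fix such a pair, and write $s=b'x-h_nu_n'y$ and $r=Cx-\Pi_{u_n}y$, for $x\in\mathcal X$. If $h_n\|y\|\le\eta/2$, then $s\ge\eta/2$, so $g_{h_n}(s,r)\le2\|r\|^2/\eta$. Otherwise, $s_-\le h_n\|y\|$ and Lemma 2(ii) give
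$$
g_{h_n}(s,r)\le\frac{4\|y\|+2\|r\|}{h_n}\le\frac{2\|y\|}{\eta}\,(4\|y\|+2\|r\|).
$$
The integrand of $F_n(b,C)$ is therefore bounded in absolute value by $c(1+\|x\|^2+\|y\|^2)$. It converges uniformly on compact subsets of $\mathcal X\times\mathbb R^d$. Lemma 1 gives $F_n(b,C)\to F_u(b,C)$, and (4) follows from Lemma 2(iii).

Next, once $h_n\le1$, Lemma 2(i) yields
$$
F_n(b,C)\ge\int\{(b'x)^2+\|Cx\|^2\}^{1/2}dP_n-\int\|y\|\,dP_n .
$$
The first integral converges to a norm of $(b,C)$, uniformly on the unit sphere. With (4), this shows that $(b_n,C_n)$ is bounded.

Let $(b,C)$ be the limit of a subsequence, and fix a rational $h\in(0,1)$. Since $f_{h_n}\ge f_h$ eventually and $f_h$ is Lipschitz, we have along this subsequence
$$
\liminf F_n(b_n,C_n)\ge{\rm E}[f_h(b'X,CX-\Pi_uY)].
$$
As $h\downarrow0$, the right-hand side increases to $F_u(b,C)$. By (4), $(b,C)$ minimizes $F_u$. The last assertion of (i) follows from (1).

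(ii) The function $f_0$ is positively homogeneous, and $\{f_0\le1\}$ is the Euclidean ball $\{s^2+\|r\|^2\le s\}$. So $f_0$ is convex, and strictly convex on any segment joining linearly independent points at which it is finite. Two minimizers $(b,C)$ and $(\tilde b,\tilde C)$ must therefore satisfy
$$
(\tilde b'X)(CX-\Pi_uY)=(b'X)(\tilde CX-\Pi_uY)\quad\text{almost surely.}
$$
If $\tilde b\ne b$, this is a relation of the excluded form. If $\tilde b=b$, it gives $CX=\tilde CX$ on $\{b'X>0\}$. On $\{b'X=0\}$, finiteness of $F_u$ gives $CX=\Pi_uY=\tilde CX$. Hence $C=\tilde C$. Finally, $\sigma=0$ would force $\Pi_uY=\Gamma X$, which is also of the excluded form. $\square$

**Proof of Theorem 3.** Under (A), every matrix $C$ satisfies
$$
{\rm E}[\|CX-\Pi_uY\|^2\mid X]\ge c_0. \tag{5}
$$
Since $F_*:=F_u(\sigma,\Gamma)$ is finite, $R=0$ almost surely on $\{S=0\}$. By (5), that event is null. For $t>0$,
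$$
0\le F_u(\sigma+te_1,\Gamma)-F_*=t\Big(1-{\rm E}\Big[\frac{R^2}{S(S+t)}\Big]\Big).
$$
Dividing by $t$ and letting $t\downarrow0$ gives $\lambda\ge0$. By (5), $0<c_0{\rm E}[S^{-2}]\le1-\lambda$.

(i) Here $\sigma'x$ is bounded away from zero on the compact set $\mathcal X$. Small negative values of $t$ are then allowed above, so $\lambda=0$. Uniform escape follows from (1) and Theorem 2.

(ii) Write $h=h_n$. We show that lowering the intercept decreases the objective by much more than $h$, and that a fit which stays bounded below cannot achieve such a decrease.

*Upper bound.* Fix $L>0$, and put $T:=L+u'Y$ and $r:=\Gamma X-\Pi_uY$. Then
$$
F_n(\sigma-Lhe_1,\Gamma)={\rm E}[S]-h{\rm E}[T]+{\rm E}[g_h(S-hT,r)].
$$
On the event $E_h:=\{S\ge2h|T|\}$,
$$
g_h(S-hT,r)\le\frac{R^2}{S-hT}=\frac{R^2}{S}+h\,\frac{TR^2}{S(S-hT)},
$$
and the last fraction is at most $2|T|R^2/S^2$ in absolute value. Outside $E_h$, Lemma 2(ii) gives
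$$
g_h(S-hT,r)\le\frac{4|T|+2R}{h}\le4h\,\frac{(4|T|+2R)T^2}{S^2}.
$$
Both $|T|R^2/S^2$ and $(4|T|+2R)T^2/S^2$ are integrable, by (A) and because ${\rm E}[S^{-2}]<\infty$. Moreover, $\mathbb I[E_h]\to1$ almost surely. Dominated convergence yields
$$
\limsup_{n\to\infty}\frac{F_n(b_n,C_n)-F_*}{h}\le{\rm E}\Big[T\Big(\frac{R^2}{S^2}-1\Big)\Big]=-\lambda L+{\rm E}\Big[u'Y\Big(\frac{R^2}{S^2}-1\Big)\Big].
$$
Since $\lambda>0$ and $L$ is arbitrary,
$$
\frac{F_n(b_n,C_n)-F_*}{h}\to-\infty. \tag{6}
$$

*Lower bound.* Suppose that, for some $M>0$ and along a subsequence, $u'Q_n(x)\ge-M$ on $\mathcal X$. Put
$$
S_n:=b_n'X+Mh\ge0,\qquad R_n:=\|C_nX-\Pi_uY\|,\qquad U_n:=1+\|Y\|+R_n .
$$
Lemma 2(ii) gives
$$
F_n(b_n,C_n)\ge{\rm E}[S_n]+{\rm E}\Big[\frac{R_n^2}{S_n+hU_n}\Big]-O(h).
$$
Since $(C_n)$ is bounded, (A) and (5) provide a constant $c_2$ such that ${\rm E}[R_n^2U_n\mid X]\le c_2\,{\rm E}[R_n^2\mid X]$. Conditionally on $X$, apply Jensen's inequality to $t\mapsto1/(S_n+ht)$, under the probability measure with density proportional to $R_n^2$. We obtain
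$$
{\rm E}\Big[\frac{R_n^2}{S_n+hU_n}\,\Big|\,X\Big]\ge\frac{{\rm E}[R_n^2\mid X]}{S_n+c_2h}.
$$
Consequently,
$$
F_n(b_n,C_n)\ge F_u\big(b_n+(M+c_2)he_1,C_n\big)-O(h)\ge F_*-O(h),
$$
which contradicts (6).

Thus $\min_{x\in\mathcal X}u'Q_n(x)\to-\infty$. The minimum is attained at a point $x_n$ of the support of $X$. As $C_nx_n$ is bounded, $Q_n(x_n)$ escapes in direction $-u$. Finally, $b_n'x_n<0\le\sigma'x_n$ for large $n$, and $b_n\to\sigma$, so $\sigma'x_n\to0$. $\square$

**Proof of Theorem 4.** (i) By Theorem 3, ${\rm E}[(\sigma'X)^{-2}]<\infty$. So $\sigma\in K\setminus\{0\}$ is not a supporting vector, and Theorem 3(i) applies.

(ii) Choose $x_*\in\mathcal X$ with $b'x_*=0$. We have $a'{\rm E}[X]>0$ for all $a\in K\setminus\{0\}$. By compactness, the same holds with ${\rm E}[X]$ replaced by $z:={\rm E}[X]-\lambda_0x_*$, for some small $\lambda_0>0$. Consider the convex function
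$$
\theta\mapsto\frac{d-1}{2}\,{\rm E}\Big[\frac{e^{2\theta'X}}{(b'X)^2}\Big]-\theta'z .
$$
It tends to infinity along every ray $\{t\theta:t>0\}$ with $\theta\ne0$. Indeed, either $P[\theta'X>0]>0$ and the first term grows exponentially, or $-\theta\in K$ and $-\theta'z>0$. The function therefore has a minimizer $\theta$. With $v(X):=(d-1)e^{2\theta'X}$, the vanishing of its gradient reads
$$
{\rm E}\Big[\Big(1-\frac{v(X)}{(b'X)^2}\Big)X\Big]=\lambda_0x_* . \tag{7}
$$

The response $Y=e^{\theta'X}N$ satisfies (A) for every $u$. Whenever $F_u(\tilde b,C)$ is finite, convexity of $s\mapsto s+v/s$ and (7) give
$$
F_u(\tilde b,C)={\rm E}\Big[\tilde b'X+\frac{v(X)+\|CX\|^2}{\tilde b'X}\Big]\ge F_u(b,0)+\lambda_0(\tilde b-b)'x_*\ge F_u(b,0).
$$
Hence $(\sigma,\Gamma)=(b,0)$. The first coordinate of (7) gives $\lambda=\lambda_0>0$. $\square$

Theorems 5 and 6 rest on the following form of the first-order condition.

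**Lemma 3.** *In the setting of Theorem 2, assume that the minimizer $(\sigma,\Gamma)$ is unique. There are measurable functions $\omega_n(x,y)$, with values in $[0,2/\varepsilon_n]$, that have the following properties.*

*(i) We have $\int\omega_n\,x\,dP_n=\int x\,dP_n$. In particular, $\int\omega_n\,dP_n=1$.*

*(ii) The quantity $4\|C_nx-y\|^2/(b_n'x)^2$ is an upper bound for $\omega_n$ where $b_n'x>0$, and for $2/\varepsilon_n-\omega_n$ where $b_n'x<0$.*

*(iii) We have $\omega_n\to\|\Gamma x-\Pi_uy\|^2/(\sigma'x)^2$ uniformly on compact subsets of $\{\sigma'x>0\}$.*

**Proof of Lemma 3.** Consider the measurable maps $V$ with $\|V\|\le1$ and $V=(B_nx-y)/\|B_nx-y\|$ wherever $B_nx\ne y$. The matrices $\int(V-\alpha_nu_n)x'\,dP_n$ form a convex set, which is compact by weak* compactness. Its support function is the directional derivative of $O_n$ at $B_n$, and so is nonnegative. The set therefore contains zero. For a corresponding $V$, put $\omega_n:=(1-u_n'V)/\varepsilon_n$. This gives (i).

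For (ii), write $B_nx-y=a+w$, with $a:=(b_n'x/h_n)u_n$ and $w:=C_nx-y$. If $a+w\neq0$, then $\|V-a/\|a\|\|\le2\|w\|/\|a\|$, so
$$
1-\frac{a'V}{\|a\|}\le\frac{2\|w\|^2}{\|a\|^2}=\frac{4\varepsilon_n\|w\|^2}{(b_n'x)^2}.
$$
If $a+w=0$, the right-hand side equals $2$ and the inequality still holds. Since $a/\|a\|=\pm u_n$ according to the sign of $b_n'x$, this is (ii).

For (iii), put $s:=b_n'x-h_nu_n'y$, $r:=C_nx-\Pi_{u_n}y$ and $q:=(s^2+h_n^2\|r\|^2)^{1/2}$. Where $s>0$, we have $u_n'V=s/q$, hence $\omega_n=2\|r\|^2/\{q(q+s)\}$. The claim follows from Theorem 2. $\square$

**Proof of Theorem 5.** (i) We have $\delta_n=-b_n'x_*\to0$. The corner condition gives, uniformly on $\mathcal X$,
$$
b_n'x=b_n'(x-x_*)-\delta_n=(1+o(1))\,\sigma'x-\delta_n . \tag{8}
$$
We apply Lemma 1 with $A_m:=\{x\in\mathcal X,\ \sigma'x\ge1/m,\ \|y\|\le m\}$ and $G:=(1+\|y\|^2)/(\sigma'x)^2$. This function is integrable by (A) and Theorem 3.

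Let $E_n:=\{S\le(1+\eta)\delta_n\}$. Outside $E_n$, (8) gives $b_n'x\ge\eta\,\sigma'x/4$ for large $n$, whatever the sign of $\delta_n$. So $\omega_n\le cG$ there, by Lemma 3(ii). Lemmas 1 and 3(iii) yield $\int_{E_n^c}\omega_n\,dP_n\to1-\lambda$. By Lemma 3(i),
$$
\int_{E_n}\omega_n\,dP_n\to\lambda. \tag{9}
$$
Since $\omega_n\le2/\varepsilon_n$, this proves the right-hand inequality in (2).

For fixed $L>0$, Lemma 1 also gives
$$
P_n[S\le Lh_n]\le L^2h_n^2\int S^{-2}\,\mathbb I[S\le Lh_n]\,dP_n=o(\varepsilon_n).
$$
Comparing this with the inequality just proved shows that $\delta_n/h_n\to\infty$. By (1), $Q_n(x_*)$ escapes in direction $-u$.

Now let $H_n:=\{S\le(1-\eta)\delta_n\}$. For large $n$, we have $H_n\subset E_n$, and (8) gives $b_n'x\le-\eta\delta_n/2\le-\eta\,\sigma'x/2$ on $H_n$. Hence $0\le(2/\varepsilon_n-\omega_n)\mathbb I[H_n]\le cG$. This function eventually vanishes on each $A_m$. By Lemma 1 and (9),
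$$
\frac{2P_n[H_n]}{\varepsilon_n}=\int_{H_n}\omega_n\,dP_n+o(1)\le\lambda+o(1),
$$
which is the left-hand inequality in (2).

(ii) Finiteness of ${\rm E}[S^{-2}]$ forces $\kappa>2$. Put $d_n:=\{\lambda\varepsilon_n/(2\nu)\}^{1/\kappa}$. For every $t>0$,
$$
P_n[S\le td_n]/\varepsilon_n\to t^\kappa\lambda/2 .
$$
This is immediate in the fixed case. In the sampling case, it holds in probability by Chebyshev's inequality, since $n\varepsilon_n\to\infty$. Comparing with (2), for $t$ on either side of $1$ and $\eta$ small, gives $\delta_n/d_n\to1$. The claim follows from (1).

(iii) Put $j:=\lfloor\tau\rfloor+1$, and let $S_{j:n}$ be the $j$th smallest observed value of $S$. By (2), for large $n$,
$$
nP_n[S\le(1-\eta)\delta_n]<j\qquad\text{and}\qquad nP_n[S\le(1+\eta)\delta_n]>j-1 .
$$
For $\tau=0$, the second inequality only says that the count is positive, which (2) guarantees. Both counts are integers, so $(1-\eta)\delta_n<S_{j:n}\le(1+\eta)\delta_n$. Hence $\delta_n/S_{j:n}\to1$.

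The quantile function of $S$ is equivalent to $(t/\nu)^{1/\kappa}$ as $t\downarrow0$. Also, $n$ times the $j$th smallest of $n$ independent standard uniform variables converges in distribution to the Gamma law with shape $j$. The result follows. $\square$

We now check the example following Theorem 5. Uniqueness and symmetry give $\Gamma=0$ and $S=a(1+tZ)$. Here $t$ minimizes the strictly convex function
$$
\psi(t):={\rm E}[e^{2\vartheta Z}/(1+tZ)]
$$
over $[-1/k,1/k]$, and $a^2=(d-1)\psi(t)$. It follows that $\lambda=-t\psi'(t)/\psi(t)$.

For $0\le s\le2$, we have $P[k+Z\le s]=s^k/(2^kk!)$, so $\chi$ is finite when $k\ge3$. It is continuous, strictly increasing, negative at zero and unbounded above, hence it has a unique zero $\vartheta_k>0$. Finally, $\psi'(0)\le0$ and $\psi'(1/k)=-k^2\chi(\vartheta)$. Thus $t\in[0,1/k)$ for $\vartheta<\vartheta_k$, whereas $t=1/k$ and $\lambda>0$ for $\vartheta>\vartheta_k$.

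**Proof of Theorem 6.** Here $K=\{te_1:t\ge0\}$, and $\sigma_0>0$ because $\xi\ne0$. So the unique minimizer of $F_u$ is $(\sigma_0e_1,\Gamma)$. By Theorem 2, we may write, for large $n$ and $x=(1,w')'$,
$$
b_n'x=a_n(1+v_n'w/z_n),\qquad a_n\to\sigma_0,\quad\|v_n\|=1,\quad z_n\in(0,\infty],\quad z_n\to\infty .
$$
Then $\beta_n=a_nv_n/(h_nz_n)$. With $L_n:=\log(1/\varepsilon_n)$, it suffices to prove that $z_n^2\sim2L_n$ and $v_n\to\xi/\|\xi\|$.

Fix $\eta\in(0,1)$, and put $E_n:=\{v_n'w<-(1-\eta)z_n\}$. Outside $E_n$, we have $b_n'x\ge\eta a_n$. There, Lemma 3(ii) bounds $\omega_n\|w\|$ by the integrable function $c\|x\|(\|x\|^2+\|y\|^2)$. Dominated convergence gives $\int_{E_n^c}\omega_nw\,dP\to\xi/\sigma_0^2$. Since $\int\omega_nw\,dP={\rm E}[W]=0$,
$$
\int_{E_n}\omega_n\,w\,dP\to-\xi/\sigma_0^2\neq0. \tag{10}
$$
The norm of the left-hand side is at most $c\,\varepsilon_n^{-1}\exp\{-(1-\eta)^2z_n^2/2\}$. So $z_n$ is eventually finite, and $(1-\eta)^2z_n^2\le2L_n+O(1)$.

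On $H_n:=\{v_n'w<-(1+\eta)z_n\}$, we have $b_n'x\le-\eta a_n$. Lemma 3 and dominated convergence give
$$
2P[H_n]/\varepsilon_n=\int_{H_n}\omega_n\,dP+o(1)\le1+o(1).
$$
Hence $(1+\eta)^2z_n^2\ge(2+o(1))L_n$. As $\eta$ is arbitrary, $z_n^2\sim2L_n$.

It remains to identify the limit of $v_n$. Put $w^\perp:=w-(v_n'w)v_n$, and let $E_n'$ be the part of $E_n$ on which $\|w^\perp\|>2\sqrt\eta\,z_n$. Since $W^\perp$ and $v_n'W$ are independent Gaussian variables,
$$
\int_{E_n'}\omega_n\|w^\perp\|\,dP\le\frac{2}{\varepsilon_n}\exp\Big\{-\big((1-\eta)^2+4\eta+o(1)\big)\frac{z_n^2}{2}\Big\}=2\,\varepsilon_n^{(1+\eta)^2-1+o(1)}\to0 .
$$
On $E_n\setminus E_n'$, we have $\|w^\perp\|\le2\sqrt\eta\,|v_n'w|/(1-\eta)$. Moreover, by (10),
$$
0\le\int_{E_n}\omega_n|v_n'w|\,dP=v_n'\xi/\sigma_0^2+o(1).
$$
Projecting (10) orthogonally to $v_n$ therefore gives
$$
\limsup_{n\to\infty}\|\xi-(v_n'\xi)v_n\|\le\frac{2\sqrt\eta}{1-\eta}\,\|\xi\| .
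$$
Let $\eta\downarrow0$. Since $\liminf v_n'\xi\ge0$, we conclude that $v_n\to\xi/\|\xi\|$. $\square$
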